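# Convergence of Learning Over-parameterized ResNet: A Short Proof

Claude

*Autonomous unpublished manuscript*

#### Abstract

Zhang, Yu, Yi, Chen and Liu (2019) state that gradient descent trains a wide ReLU ResNet of depth $L$ and width $m$ to zero loss at a linear rate, provided the residual branch is scaled by $\tau\le O(1/(\sqrt L\log m))$. We give a short, self-contained proof of this theorem. The main step is deterministic: if the partial sums of the residual weights grow no faster than a random walk, then the network is stable under every activation pattern. This one inequality controls the forward pass, the backward pass, the effect of training and the separation of the samples. The proof needs no martingale argument, $\epsilon$-net, smoothed analysis or semi-smoothness inequality. It also covers the revised theorem of Zhang et al. (2022), and improves the dependence on the sample size in both versions.

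## 1 Introduction

Residual networks (He et al., 2016) remain trainable at very large depth. A standard model for studying this uses the block

$$h_l=\phi(h_{l-1}+\tau W_lh_{l-1}),\tag{1}$$

with ReLU activation $\phi$ and scaling factor $\tau$. Allen-Zhu et al. (2018) proved convergence of gradient descent for $\tau$ of order $1/(L\log m)$, where one can afford to multiply the norms of the individual layers. Zhang et al. (2019) extended the range to order $1/(\sqrt L\log m)$, where cancellation between layers must be used.

Their argument bounds the initial network by martingales and nets, extends these bounds to perturbed weights, and derives a semi-smoothness inequality for the loss. For the separation of hidden representations and the gradient lower bound, it refers to the proofs of Allen-Zhu et al. (2018). This leads us to the question

*"Is there one elementary property of the weights that explains the stability of ResNet throughout training?"*

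The bound $\|\sum_{l\in\Lambda}W_l\|\le4\sqrt{|\Lambda|}$, for all intervals $\Lambda$ of layers, is such a property. We make two contributions.

- We show that this property bounds the residual mapping for all activation patterns at once. It holds at initialization by the usual Gaussian norm estimate, and near initialization by Cauchy–Schwarz.
- We deduce the convergence theorem over its whole range of $\tau$, width and learning rate, with the same probability guarantee. Apart from elementary facts, we import only the three textbook results in Appendix A.

The key technical step is to measure each neuron's trajectory through the layers by its 2-variation. An inactive ReLU resets the neuron to zero, and any number of resets at most doubles the 2-variation. Passing a trajectory through the residual branches multiplies its 2-variation by $O(\tau\sqrt L\log m)$, which is small by hypothesis. Two further devices shorten the rest. An exact secant identity replaces semi-smoothness, and a single expectation bounds both the size and the number of possible changes of activation pattern.

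### 1.1 Related works

The closest works are Zhang et al. (2019) and its revision (Zhang et al., 2022), which also uses martingales and nets. We know of no other proof for this model and range of $\tau$. The product bounds of Zhang et al. (2019, Lemmas 1 and 5) assume that each activation pattern is independent of the initial weights of later layers. The patterns of a trained network depend on all layers, so it is useful that our bound needs no such assumption. Nguyen (2021) gives a simple convergence proof for feedforward ReLU networks, but it relies on training the output layer, which is frozen here.

Several of our tools are borrowed. The merging argument in Lemma 6 is due to Young (1936). Bayer et al. (2022) use $p$-variation to prove stability of ResNets with smooth nonlinearities. Our estimate for resets is a discrete relative of the $p$-variation Lipschitz bound for the Skorokhod reflection map (Falkowski and Słomiński, 2014).

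On the optimization side, we follow the Jacobian perturbation scheme and potential function of Oymak and Soltanolkotabi (2019, 2020). From Allen-Zhu et al. (2018) we take the divided differences of ReLU, the exponent $2/3$ for sign changes, and the idea of proving separation on neurons that start well above zero. The power-series argument in Appendix D goes back to Panigrahi et al. (2020). Its sharp form, of order $\delta/\sqrt{\log n}$, is due to Song (2026); see also Becchetti et al. (2026). We prove everything we use from these works.

### 1.2 Paper Organization

Section 2 fixes the model, and Section 3 states the theorem. Section 4 states four lemmas and derives the theorem from them. Section 5 concludes. The appendices prove the lemmas.

## 2 Preliminaries

We use the network of Zhang et al. (2019). Put $M_l=I+\tau W_l$ and $\tau_l=\tau$ for $l<L$, and put $M_L=W_L$ and $\tau_L=1$. With $\phi(t)=\max\{t,0\}$, the layers are:

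- input: $g_0=Ax$ and $h_0=\phi(g_0)$, with $A\in\mathbb R^{m\times p}$;
- hidden: $g_l=M_lh_{l-1}$ and $h_l=\phi(g_l)$ for $l\in[L]$, with $W_l\in\mathbb R^{m\times m}$;
- output: $Bh_L$, with $B\in\mathbb R^{d\times m}$.

All initial entries are independent. Those of $A$ and $W_l$ are $\mathcal N(0,2/m)$, and those of $B$ are $\mathcal N(0,2/d)$. Only $W=(W_1,\dots,W_L)$ is trained.

**Assumption 1.** The data $(x_i,y_i^*)_{i\in[n]}$ satisfy $\|x_i\|=1$ and $\|x_i-x_j\|\ge\delta$ for $i\ne j$, where $0<\delta\le2$. The targets satisfy $\|y_i^*\|=O(\log m)$.

The condition on the targets is implicit in Zhang et al. (2019), where it is needed for the initial loss bound (54).

A subscript $i$ refers to the input $x_i$ and is often omitted. A superscript $0$ refers to initialization. Let $r_i(W)=Bh_{i,L}-y_i^*$ and $r=(r_i)_{i\in[n]}$. The loss and the iteration are

$$F(W)=\tfrac12\|r(W)\|^2,\qquad W^{(t+1)}=W^{(t)}-\eta\nabla F(W^{(t)}),\qquad W^{(0)}=W^0,$$

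where $\nabla F$ is computed by back-propagation with $\phi'(0)=1$.

We write $v(k)$ for a coordinate of $v$, and $\|\cdot\|$ for the Euclidean or operator norm. Parameter space carries the norm $\|W\|_F^2=\sum_l\|W_l\|_F^2$, and $\mathcal B(R)$ is its closed ball of radius $R$ about $W^0$. The letters $c,C$ denote positive constants that may change between occurrences. All constants are absolute, apart from dependence on the constant in Assumption 1.

**Gates and secants.** A *gate* is a diagonal matrix with entries in $[0,1]$. For $g,g'\in\mathbb R^m$, let $D[g,g']$ be the gate with entries

$$\frac{\phi(g'(k))-\phi(g(k))}{g'(k)-g(k)},$$

read as $\mathbf 1\{g(k)\ge0\}$ when $g'(k)=g(k)$. Thus $\phi(g')-\phi(g)=D[g,g'](g'-g)$ and $\phi(g)=D[g,g]g$.

Given two parameters $W,W'$, mark the quantities computed from $W'$ by a prime. For each sample, set

$$D_l=D[g_l,g_l'],\qquad \Phi_{b,a}=M_bD_{b-1}\cdots M_{a+1}D_a,\qquad G_l=BD_L\Phi_{L,l},$$

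with $\Phi_{a,a}=I$. Unrolling $g_l'-g_l=M_lD_{l-1}(g'_{l-1}-g_{l-1})+\tau_l(W_l'-W_l)h'_{l-1}$ gives

$$g_b'-g_b=\sum_{l=1}^b\tau_l\Phi_{b,l}(W_l'-W_l)h'_{l-1}.\tag{2}$$

Define the *secant Jacobian*, a linear map from parameter space to $\mathbb R^{nd}$, by

$$J(W,W')\,U=\Big(\sum_{l=1}^L\tau_lG_{i,l}U_lh'_{i,l-1}\Big)_{i\in[n]}.\tag{3}$$

By (2) and the back-propagation formula,

$$r(W')-r(W)=J(W,W')(W'-W),\qquad \nabla F(W)=J(W,W)^Tr(W).\tag{4}$$

We write $J_0=J(W^0,W^0)$.

## 3 Convergence of Learning ResNet

Set

$$\kappa=\max\{\tau L,1\},\qquad \gamma=\frac{\delta}{2n\sqrt{\log(en)}}\le\frac1n.$$

**Theorem 1.** *There are constants $c_0,C_0>0$ with the following property. Suppose that Assumption 1 holds, $m\ge2$, $0<\tau\le c_0/(\sqrt L\log m)$, and*

$$m\ge\max\Big\{L,\ C_0\min\{\kappa^{14}\gamma^{-8},\,L^7\gamma^{-4}\}\,d\log^2m\Big\}.\tag{5}$$

*Then with probability at least $1-\exp(-c\log^2m)$, for every $0<\eta\le c_0d/(nm)$ and every $t\ge0$,*

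$$F(W^{(t)})\le Cn\log^2m\cdot\exp\Big(-c\gamma\,\frac{\eta nm}{d}\,t\Big).\tag{6}$$

*Proof.* See Section 4.3. $\square$

The two terms of the minimum in (5) give the two versions of the theorem of Zhang et al. In both corollaries, $\tau$ and the probability are as in Theorem 1, the constant in the learning rate is sufficiently small, and $0<\varepsilon\le\frac12n\log^2m$.

**Corollary 1** (Theorem 1 of Zhang et al., 2019). *If $m\ge\max\{L,\Omega(n^{24}\max\{(\tau L)^{14},1\}\delta^{-8}d\log^2m)\}$ and $\eta=\Theta(\frac{d\delta}{n^4m})$, then $F\le\varepsilon$ after $O(n^6\delta^{-2}\log\frac{n\log^2m}{\varepsilon})$ iterations.*

**Corollary 2** (the bounds of Zhang et al., 2022). *If $m\ge\Omega(n^8L^7\delta^{-4}d\log^2m)$ and $\eta=\Theta(\frac d{nm})$, then $F\le\varepsilon$ after $O(n^2\delta^{-1}\log\frac{n\log^2m}{\varepsilon})$ iterations.*

Both follow, with powers of $n$ to spare, by substituting $\gamma^{-1}\le2n^{3/2}/\delta$ into (5) and (6). The 2022 paper halves the initial variances of $B$ and of the residual weights. This changes only numerical constants in the proof below.

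## 4 Proof Roadmap and Key Steps

### 4.1 Proof Roadmap and Main Challenges

By (4), a gradient step from $W$ to $W'$ multiplies the residual by exactly $I-\eta J(W,W')J(W,W)^T$. It is therefore enough to show that $J_0J_0^T$ is bounded below and that every secant Jacobian near initialization is close to $J_0$.

The first challenge is to bound the products $\Phi_{b,a}$, whose gates depend on the weights in a complicated way. We do so by allowing arbitrary gates. The second is that gates change during training. We show that the possible changes are small, and few enough for a union bound over the randomness of $B$.

From now on we assume the hypotheses of Theorem 1. They imply $m\ge C_0\gamma^{-4}d\log^2m$, so $n,d,L\le m$, and $m$ is large when $C_0$ is large. "With high probability" means with probability at least $1-\exp(-c\log^2m)$. This is preserved, with a smaller $c$, when we intersect polynomially many events in $m$. The constants $c,C$ do not depend on $c_0,C_0$, once $c_0$ is small enough and $C_0$ is large enough.

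### 4.2 Key Steps to Solve Main Challenges

**The forward/backward process is bounded for all gates.** For a finite real sequence $z$ and a finite sequence $v$ of vectors in $\mathbb R^m$, define

$$\operatorname{var}(z)^2=\max_{q\ge0,\ t_0<\dots<t_q}\Big(z_{t_0}^2+\sum_{j=1}^q(z_{t_j}-z_{t_{j-1}})^2\Big),\qquad V(v)^2=\sum_{k=1}^m\operatorname{var}(v(k))^2.\tag{7}$$

Here $v(k)$ is the sequence $(v_l(k))_l$. Both $\operatorname{var}$ and $V$ are norms, and $\|v_l\|\le V(v)$ for every $l$. Each coordinate has its own partition in (7), because different neurons are reset at different layers.

**Lemma 1.** *Suppose that $E_1,\dots,E_N\in\mathbb R^{m\times m}$ satisfy*

$$\Big\|\sum_{l\in\Lambda}E_l\Big\|\le s\sqrt{|\Lambda|}\ \text{ for all intervals }\Lambda\subseteq[N],\qquad s\sqrt N(3+2\log N)\le\theta\le\tfrac18.\tag{8}$$

*For any vector $v_0$ and any gates $D_1,\dots,D_N$, define*

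$$v_l=D_l(I+E_l)v_{l-1},\qquad X_0=0,\qquad X_l=\sum_{a=1}^lE_av_{a-1}.$$

*Then $V(v)\le4\|v_0\|$ and $V(X)\le8\theta\|v_0\|$. In particular, $\|D_N(I+E_N)\cdots D_1(I+E_1)\|\le4$.*

Appendix B gives the proof. The bound on $v$ yields part (a) of the next lemma, and the bound on $X$ yields part (b); see Appendix C.

**Lemma 2.** *With high probability the following hold.*

*(a) For all $W,W'\in\mathcal B(1)$ and all samples,*

$$\|\Phi_{b,a}\|\le16,\qquad \|h_l\|\le8\ \ (l<L),\qquad \|G_l\|\le C\sqrt{m/d},\qquad \|J(W,W')\|^2\le Cnm/d.$$

*The first bound holds with arbitrary gates in $\Phi_{b,a}$. Moreover, $\|r(W^0)\|\le C_1\sqrt n\log m$ for a constant $C_1\ge1$.*

*(b) We have $\|h^0_{i,l}\|\ge1/20$ for all $i$ and $0\le l<L$. The unit vectors $z_i=h^0_{i,L-1}/\|h^0_{i,L-1}\|$ satisfy $\|z_i-z_j\|\ge\delta/160$ for $i\ne j$.*

**The Jacobian is nondegenerate and nearly constant.** The next two lemmas are proved in Appendices D and E.

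**Lemma 3.** *With high probability, $J_0J_0^T\succeq\sigma^2I$, where $\sigma^2=c_1\gamma nm/d$ for a constant $0<c_1\le1$.*

**Lemma 4.** *Fix $R>0$ with $d\log^2m/m\le R^2\le1$. With high probability, all $W,W'\in\mathcal B(R)$ satisfy*

$$\|J(W,W')-J_0\|^2\le C\,\frac{nm}d\,\min\big\{(\kappa^{14}R^2)^{1/7},\ (L^7R^2)^{1/3}\big\}.\tag{9}$$

### 4.3 Proof of Theorem 1

Take $R=5C_1\sqrt n\log m/\sigma$, so that

$$R^2=\frac{25C_1^2}{c_1}\cdot\frac{d\log^2m}{\gamma m}\ge\frac{d\log^2m}m.$$

By (5), either $\kappa^{14}R^2\le C\gamma^7/C_0$ or $L^7R^2\le C\gamma^3/C_0$. For large $C_0$ and small $c_0$, it follows that $R\le1$ and that, on the events of Lemmas 2–4,

$$\|J(W,W')-J_0\|\le\sigma/5,\qquad \eta\|J(W,W')\|^2\le1/2\qquad\text{for all }W,W'\in\mathcal B(R).\tag{10}$$

The rest is deterministic. We show by induction that

$$\|W^{(t)}-W^0\|_F+\frac5\sigma\|r(W^{(t)})\|\le R.\tag{11}$$

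The case $t=0$ is the choice of $R$. Assume (11), and write $W=W^{(t)}$, $W'=W^{(t+1)}$, $r=r(W)$, $r'=r(W')$ and $\nabla=J(W,W)^Tr$. If $r=0$, the iteration is stationary, so suppose $r\ne0$.

Since $\sigma\le\|J_0\|$, the second bound in (10) gives $\eta\|\nabla\|\le\|r\|/\sigma$. Hence $W'\in\mathcal B(R)$. Put $\widetilde J=J(W,W')$. Lemma 3 and (10) give

$$\|\nabla\|\ge\tfrac45\sigma\|r\|,\qquad \|\widetilde J^Tr-\nabla\|\le\tfrac25\sigma\|r\|\le\tfrac12\|\nabla\|.$$

By (4) we have $r'=r-\eta\widetilde J\nabla$, and therefore

$$\|r'\|^2=\|r\|^2-2\eta\langle\widetilde J^Tr,\nabla\rangle+\eta^2\|\widetilde J\nabla\|^2\le\|r\|^2-\frac\eta2\|\nabla\|^2.\tag{12}$$

It follows that

$$\|r\|-\|r'\|\ge\frac{\eta\|\nabla\|^2}{4\|r\|}\ge\frac\sigma5\|W'-W\|_F,$$

which proves (11) for $t+1$. Thus (12) holds at every step and gives $\|r'\|^2\le(1-\frac8{25}\eta\sigma^2)\|r\|^2$. Together with the bound on $\|r(W^0)\|$, this proves (6). $\square$

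## 5 Conclusion

For $\tau\le O(1/(\sqrt L\log m))$, the stability of ResNet follows from square-root cancellation in the partial sums of its weights, whatever the activation patterns are. Convergence then reduces to a perturbation estimate for the secant Jacobian. In this proof, the logarithm in the condition on $\tau$ comes from the harmonic sum in Lemma 6. We leave open whether the theorem holds without it.

## A Useful Lemmas

**Lemma 5** (standard facts).

*(i) (Vershynin, 2012, Corollary 5.35.) Let $N\ge q$ and $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times q$ matrix with independent standard Gaussian entries are within $\sqrt q+t$ of $\sqrt N$.*

*(ii) (Hoeffding.) A binomial variable with $m$ trials is within $t\sqrt m$ of its mean with probability at least $1-2e^{-2t^2}$.*

*(iii) (Schur.) The entrywise product of positive semidefinite matrices is positive semidefinite.*

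We apply (i) and (ii) with $t=\log m$ unless stated otherwise.

## B Spectral Norm Bound for Arbitrary Gates

Three properties follow directly from (7).

- Deleting terms, repeating terms in place, or prepending zeros does not increase $\operatorname{var}$.
- We have $\operatorname{var}(z)\le2(\sum_lz_l^2)^{1/2}$.
- For increasing times $t_j$, we have $\sum_j\|v_{t_j}-v_{t_{j-1}}\|^2\le V(v)^2$.

**Lemma 6.** *Under (8), all sequences $u,w:[N]\to\mathbb R^m$ satisfy $\big|\sum_l\langle u_l,E_lw_l\rangle\big|\le\theta V(u)V(w)$.*

*Proof.* By scaling, assume $V(u)=V(w)=1$. To a partition of $[N]$ into consecutive intervals $\Lambda_1,\dots,\Lambda_q$, with left endpoints $t_j$, associate the sum

$$\sum_{j=1}^q\Big\langle u_{t_j},\Big(\sum_{l\in\Lambda_j}E_l\Big)w_{t_j}\Big\rangle.$$

Merging $\Lambda_j$ into $\Lambda_{j-1}$ changes this sum by at most

$$s\sqrt{|\Lambda_j|}\,\big(\|u_{t_j}-u_{t_{j-1}}\|+\|w_{t_j}-w_{t_{j-1}}\|\big).$$

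By Cauchy–Schwarz these $q-1$ quantities total at most $2s\sqrt N$, so some merge costs at most $2s\sqrt N/(q-1)$. Start from the partition into singletons and make the cheapest merge until one interval remains. The final sum is at most $s\sqrt N$ in absolute value. The initial sum is therefore at most $s\sqrt N\,(1+2\sum_{q=1}^{N-1}1/q)\le\theta$ in absolute value. $\square$

*Proof of Lemma 1.* The sequences $v$ and $X$ are affine in each gate entry when the other entries are fixed. Since $V$ is convex, we may assume that all gate entries are $0$ or $1$.

We first bound $v$ in terms of $X$. Put $Y_l=v_0+X_l$ and $Y_{-1}=0$. Fix a coordinate $k$. Let $b(l)$ be the last layer $a\le l$ with $(D_a)_{kk}=0$, or $-1$ if there is none. Then

$$v_l(k)=Y_l(k)-Y_{b(l)}(k).$$

Since $b$ is nondecreasing, $\operatorname{var}(v(k))\le2\operatorname{var}(Y(k))$. Hence

$$V(v)\le2\|v_0\|+2V(X).\tag{13}$$

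We next bound $X$ in terms of $v$. For each $k$, choose times $t_0<\dots<t_q$ attaining $\operatorname{var}(X(k))$. We may take $t_0=0$ because $X_0=0$. Define

$$u_l(k)=X_{t_j}(k)-X_{t_{j-1}}(k)\quad\text{for }t_{j-1}<l\le t_j,$$

and $u_l(k)=0$ for $l>t_q$. The first two properties above give $V(u)\le2V(X)$. By Lemma 6,

$$V(X)^2=\sum_l\langle u_l,X_l-X_{l-1}\rangle=\sum_l\langle u_l,E_lv_{l-1}\rangle\le2\theta V(X)V(v).$$

Thus $V(X)\le2\theta V(v)$. Substituting this into (13) and using $\theta\le1/8$ gives $V(v)\le4\|v_0\|$, and then $V(X)\le8\theta\|v_0\|$. $\square$

## C Bounded Forward/Backward Process

### C.1 Proof of Lemma 2(a)

By Lemma 5(i), with high probability,

$$\Big\|\sum_{l\in\Lambda}W^0_l\Big\|\le3\sqrt{|\Lambda|},\qquad \|B\|\le3\sqrt{m/d},\qquad \|Ax\|\le2\|x\|\tag{14}$$

for all intervals $\Lambda\subseteq[L]$ and all $x$ of the form $x_i$ or $x_i-x_j$. For $W\in\mathcal B(1)$, Cauchy–Schwarz then gives $\|\sum_{l\in\Lambda}W_l\|\le4\sqrt{|\Lambda|}$. In particular, $\|W_L\|\le4$.

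Since $L\le m$, we have $4\tau\sqrt L(3+2\log L)\le20c_0$. For small $c_0$, Lemma 1 therefore applies to any run of consecutive residual layers, with $E_l=\tau W_l$, $s=4\tau$ and $\theta=1/640$. This gives the bounds on $\Phi_{b,a}$, $h_l$ and $G_l$.

The $(i,l)$ block of (3) thus has norm at most $C\tau_l\sqrt{m/d}$. The squared norm of a block operator is at most the sum of the squared norms of its blocks. As $\sum_l\tau_l^2\le2$, we obtain $\|J(W,W')\|^2\le Cnm/d$.

Finally, $\|h^0_{i,L}\|\le32$, and $h^0_{i,L}$ is independent of $B$. Lemma 5(i) gives $\|Bh^0_{i,L}\|\le C\log m$ with high probability. Assumption 1 now gives the bound on $r(W^0)$. $\square$

### C.2 Proof of Lemma 2(b)

All weights in this proof are the initial ones. Let $x$ be a training input, and let $\bar x$ be another training input or $0$. Write $h_l,\bar h_l$ for their hidden states, and put $\Delta=\|x-\bar x\|\in(0,2]$. We claim that

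$$\|\phi(h_l-\bar h_l)\|\ge\Delta/20\qquad(0\le l<L).\tag{15}$$

Consider the set

$$S=\big\{k:\ (Ax)(k)\ge1/\sqrt m,\ \ (A(x-\bar x))(k)\ge\Delta/\sqrt m\big\}.$$

Since $\langle x,x-\bar x\rangle\ge0$, the two Gaussians in this definition, once standardized, can be written as $Z$ and $\rho Z+\sqrt{1-\rho^2}Z'$. Here $\rho\in[0,1]$, and $Z,Z'$ are independent standard Gaussians. Both conditions hold if $Z,Z'\ge1/\sqrt2$, an event of probability greater than $1/20$. By Lemma 5(ii), $|S|\ge m/25$ with high probability.

Let $X_l=\sum_{a=1}^l\tau W_ah_{a-1}$, and define $\bar X_l$ likewise. Each of $h$, $\bar h$ and $h-\bar h$ obeys the recursion of Lemma 1, the last with gates $D[\bar g_l,g_l]$. Hence, by (14),

$$V(X),\,V(\bar X)\le16\theta,\qquad V(X-\bar X)\le16\theta\Delta.$$

Fix $k\in S$. Because $\phi(t)\ge t$, we have $h_l(k)\ge(Ax)(k)+X_l(k)$. There are two cases.

- If $\bar h_a(k)>0$ for all $0\le a\le l$, then $\bar h_l(k)=(A\bar x)(k)+\bar X_l(k)$. Thus $h_l(k)-\bar h_l(k)\ge\Delta/\sqrt m-\operatorname{var}((X-\bar X)(k))$.
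- Otherwise $\bar h_l(k)=\bar X_l(k)-\bar X_a(k)$, where $a\le l$ is the last layer with $\bar h_a(k)=0$. Thus $h_l(k)-\bar h_l(k)\ge1/\sqrt m-\operatorname{var}(X(k))-\operatorname{var}(\bar X(k))$.

As $\Delta/2\le1$, both cases imply

$$\frac\Delta{2\sqrt m}\le\phi\big(h_l(k)-\bar h_l(k)\big)+\operatorname{var}((X-\bar X)(k))+\frac\Delta2\big(\operatorname{var}(X(k))+\operatorname{var}(\bar X(k))\big).$$

Taking Euclidean norms over $k\in S$ gives $\Delta/10\le\|\phi(h_l-\bar h_l)\|+32\theta\Delta$. Since $\theta=1/640$, this is (15).

The choice $\bar x=0$ gives $\|h_l\|\ge1/20$. For two training inputs, order them so that $\|h_{i,L-1}\|\le\|h_{j,L-1}\|$. Hidden states are nonnegative, so coordinatewise

$$z_i-z_j\ge\frac{h_{i,L-1}-h_{j,L-1}}{\|h_{i,L-1}\|}.$$

Taking positive parts, and using (15) and $\|h_{i,L-1}\|\le8$, gives $\|z_i-z_j\|\ge\delta/160$. $\square$

## D Jacobian Lower Bound

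*Proof of Lemma 3.* Condition on $A,W^0_1,\dots,W^0_{L-1}$ satisfying the conclusion of Lemma 2(b). Put $\rho_{ij}=\langle z_i,z_j\rangle$, so that $0\le\rho_{ij}\le1-c\delta^2$ for $i\ne j$.

Each layer contributes a positive semidefinite summand to $J_0J_0^T$. The summand of layer $L$ has $d\times d$ blocks $\|h^0_{i,L-1}\|\|h^0_{j,L-1}\|K_{ij}$, where

$$K_{ij}=\rho_{ij}\,BD^0_{i,L}D^0_{j,L}B^T.$$

The norms are at least $1/20$, so it suffices to prove $K\succeq c\gamma(nm/d)I$.

The number $N_{ij}$ of last-layer neurons active on both samples is binomial, with $m$ trials and success probability

$$p_{ij}=\frac{\pi-\arccos\rho_{ij}}{2\pi}=\frac14+\frac{\arcsin\rho_{ij}}{2\pi}.$$

Given $W_L^0$, the matrix $\frac d2BD^0_{i,L}D^0_{j,L}B^T$ has the form $Z^TZ$ for a standard Gaussian $N_{ij}\times d$ matrix $Z$. By Lemma 5(i) and (ii), with high probability it is within $C\sqrt{md}\log m$ of $mp_{ij}I_d$ in operator norm, for all $i,j$. Setting $H_{ij}=\rho_{ij}p_{ij}$, we obtain

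$$\Big\|\frac d{2m}K-H\otimes I_d\Big\|\le Cn\sqrt{d/m}\,\log m\le\frac{Cn\gamma^2}{\sqrt{C_0}}.\tag{16}$$

The Taylor series of $\arcsin$, valid on $[-1,1]$, gives

$$H_{ij}=\frac{\rho_{ij}}4+\frac1{2\pi}\sum_{q\ge1}a_q\rho_{ij}^{2q},\qquad a_q=\frac{\binom{2q-2}{q-1}}{4^{q-1}(2q-1)}\ge cq^{-3/2}.$$

Every entrywise power of $(\rho_{ij})$ is positive semidefinite by Lemma 5(iii). For $q\ge q_0=\lceil C\delta^{-2}\log(en)\rceil$, the matrix $(\rho_{ij}^{2q})$ has unit diagonal and off-diagonal entries in $[0,1/(2n)]$, so it dominates $I/2$. Therefore

$$\lambda_{\min}(H)\ge c\sum_{q\ge q_0}q^{-3/2}\ge cq_0^{-1/2}\ge cn\gamma.$$

For large $C_0$, the error in (16) is at most half of this bound. $\square$

## E Jacobian after Perturbation

For each sample, put $P_L=B$ and $P_l=G^0_{l+1}M^0_{l+1}$ for $l<L$. Let $\Pi_S$ be the projection onto the coordinates in $S\subseteq[m]$. A small perturbation can change signs only on a set where the initial preactivations have small total square. The next lemma controls all such sets.

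**Lemma 7.** *Fix a sample, a layer $l\in[L]$ and a number $\alpha\ge d\log^2m/m$. Let*

$$\mathcal S=\Big\{S\subseteq[m]:\ \sum_{k\in S}g^0_l(k)^2\le\tau_l^2\alpha^3\Big\}.$$

*With high probability, $\|P_l\Pi_S\|\le C\sqrt{\alpha m/d}$ for all $S\in\mathcal S$.*

*Proof.* Condition on $h^0_{l-1}$, which has norm at least $1/20$ with high probability. The coordinates $g_l^0(k)$ are then independent Gaussians with densities at most $C\sqrt m/\tau_l$. Hence the variables

$$w_k=\exp\big(-m\,g^0_l(k)^2/(\tau_l\alpha)^2\big)$$

are independent and satisfy $\mathbb Ew_k\le C\alpha$. Every $S\in\mathcal S$ has $\prod_{k\in S}w_k\ge e^{-\alpha m}$, so

$$\mathbb E\sum_{S\in\mathcal S}e^{|S|}\le e^{\alpha m}\,\mathbb E\prod_{k=1}^m(1+ew_k)\le e^{C\alpha m}.$$

By Markov's inequality, the sum is at most $e^{C_2\alpha m}$ with probability at least $1-e^{-\alpha m}$, for a constant $C_2$. In that case $\mathcal S$ has at most $e^{C_2\alpha m}$ members, each of size at most $C_2\alpha m$.

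Now condition on $A$ and $W^0$, which determine $\mathcal S$. By Lemma 2(a), we may assume $P_l=BQ$ for a fixed matrix $Q$ with $\|Q\|\le16$. For $S\in\mathcal S$, let the columns of $U$ be an orthonormal basis of the range of $Q\Pi_S$. Then $BU$ has at most $|S|$ columns and independent $\mathcal N(0,2/d)$ entries. Lemma 5(i) gives

$$\|P_l\Pi_S\|\le16\|BU\|\le16\sqrt{2/d}\,\big(\sqrt d+\sqrt{|S|}+t\big)$$

with probability at least $1-2e^{-t^2/2}$. Take $t^2=2(C_2+1)\alpha m$ and a union bound over $\mathcal S$. Since $\alpha m\ge d\log^2m$, the claim follows. $\square$

*Proof of Lemma 4.* Work on the event of Lemma 2. Apply (2) to the pair $W^0,W$ with $W\in\mathcal B(R)$. Cauchy–Schwarz gives

$$\|h_l-h^0_l\|\le\|g_l-g_l^0\|\le CR\Big(\sum_{a=1}^l\tau_a^2\Big)^{1/2}\le CR.\tag{17}$$

The same holds for $W'$. Let $S_l$ be the set of coordinates where $D_l=D[g_l,g_l']$ differs from $D_l^0$. If $k\in S_l$, then zero lies between $g_l^0(k)$ and at least one of $g_l(k),g_l'(k)$. Thus (17) gives

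$$\sum_{k\in S_l}g^0_l(k)^2\le\|g_l-g_l^0\|^2+\|g_l'-g_l^0\|^2\le\tau_l^2\alpha_l^3,$$

where

$$\alpha_l=C(LR^2)^{1/3}\quad(l<L),\qquad \alpha_L=CR^{2/3}.$$

These numbers are deterministic and at least $R^2\ge d\log^2m/m$. Apply Lemma 7 to every sample and layer. Since $D_l-D_l^0=\Pi_{S_l}(D_l-D_l^0)$ has norm at most $1$, with high probability

$$\|P_l(D_l-D_l^0)\|\le C\sqrt{\alpha_lm/d}\tag{18}$$

holds simultaneously for all samples, layers and $W,W'\in\mathcal B(R)$.

Replacing the factors of $G_l$ by their initial values, one at a time from the left, yields

$$G_l-G_l^0=\sum_{a=l}^LP_a(D_a-D_a^0)\Phi_{a,l}+\sum_{a=l+1}^L\tau_aG_a^0(W_a-W_a^0)D_{a-1}\Phi_{a-1,l}.$$

By (18), Lemma 2(a) and Cauchy–Schwarz,

$$\sqrt{d/m}\,\|G_l-G_l^0\|\le C\sum_{a=l}^L\sqrt{\alpha_a}+CR\le\begin{cases}C(L^7R^2)^{1/6},&l<L,\\ CR^{1/3},&l=L.\end{cases}$$

The left side is also at most $C$, by Lemma 2(a).

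The $(i,l)$ block of $J(W,W')-J_0$ has norm at most

$$\tau_l\big(\|G_l-G_l^0\|\,\|h'_{l-1}\|+\|G_l^0\|\,\|h'_{l-1}-h^0_{l-1}\|\big).$$

Using (17) and summing squares over the blocks, we get

$$\|J(W,W')-J_0\|^2\le C\,\frac{nm}d\Big(R^{2/3}+\tau^2L\min\{1,L^7R^2\}^{1/3}\Big).$$

Since $\tau^2L\le1$, the bracket is at most $2(L^7R^2)^{1/3}$. Since $R\le1$ and $\min\{1,x\}^{1/3}\le x^{1/7}$, it is also at most $(1+\tau^2L^2)R^{2/7}\le2(\kappa^{14}R^2)^{1/7}$. This proves (9). $\square$
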